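\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\oU}{\overline U}
\newcommand{\oV}{\overline V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Exact Threshold for Global Convergence of Multilayer-Dynamic Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks observed in $M$ layers at $T$ time points can be clustered by smoothing their spectral projections over time, with weight $\alpha$, and over layers, with weight $\beta$. The resulting problem is nonconvex. Huang et al.\ (2026) proved that their iteration, MuDySC, finds its global minimum when $2\alpha+\beta<1/(1+2\sqrt2)$. We determine the exact range. The iteration converges to a global minimizer for every input and every initialization if and only if
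\[
4\alpha\cos^2\frac{\pi}{2T}+\frac{M}{M-1}\,\beta\le1 .
\]
The criterion is the same for every number of nodes and every rank. Strictly inside this region, convergence is linear from the first step, at an explicit rate. Immediately outside it, suboptimal attracting fixed points occur for an open set of inputs. The single-layer case gives the exact threshold for the PisCES algorithm. The main tool is a trace inequality for averages of reflections, which applies even where the iteration is not a contraction.
\end{abstract}

\section{Introduction}

Many relational data sets record several kinds of interaction among the same units over several periods. Trade between countries, listed by product and by year, is a typical example. The communities in such a multilayer-dynamic network may differ between layers and drift over time. A clustering method should therefore share information among the individual networks without forcing one partition on all of them.

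Eigenvector smoothing does this by penalizing differences between spectral projection matrices. \citet{liu} introduced it for dynamic networks under the name PisCES, and proved that their iteration reaches the global optimum when the smoothing weight satisfies $\alpha<1/(2+4\sqrt2)\approx0.13$. \citet{kim} adapted PisCES to directed co-clustering of time series, and use this bound as the upper limit for cross-validation. \citet{huang} added a penalty across layers, with weight $\beta$. They proved global convergence of the resulting method, MuDySC, when $2\alpha+\beta<1/(1+2\sqrt2)\approx0.26$, by deriving a contraction estimate from the Davis--Kahan theorem. For larger weights they proved a local result, which requires an eigengap at a local minimizer and a starting point near it.

Related problems have been studied in other fields. \citet{condat} and \citet{beinert} proposed convex relaxations for quadratic smoothing of circle-, sphere- and rotation-valued signals on graphs. In group synchronization, \citet{zhong} and \citet{ling} used Lagrange multipliers to certify that the limit of a projected power iteration is globally optimal under random noise. These works do not give the range of weights in which eigenvector smoothing succeeds on all inputs. To our knowledge, the two contraction conditions above are the best previous guarantees of that kind.

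In this paper we find that range. Our contributions are the following.
\begin{itemize}
\item First, we prove that MuDySC converges to a global minimizer for all inputs and initializations if and only if $\Lambda\le1$, where $\Lambda$ is the largest Laplacian eigenvalue of the graph that defines the penalty. The boundary $\Lambda=1$ is included. For PisCES, the bound $0.13$ becomes $1/\{4\cos^2(\pi/2T)\}>1/4$. For smoothing over layers alone, the bound $0.26$ becomes $1-1/M$.
\item Second, for $\Lambda<1$ we give a global linear rate and a Lipschitz bound for the minimizer as a function of the input. Neither depends on the number of nodes or communities.
\item Third, we show that the failure just beyond the threshold survives small perturbations of both the input and the initialization.
\end{itemize}

Section~\ref{sec:main} recalls the method and states the results. Section~\ref{sec:app} evaluates the new condition in the settings of \citet{huang}, and Section~\ref{sec:conc} concludes. The proofs are in Appendices~\ref{app:1}--\ref{app:3}.

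\section{Spectral clustering for multilayer-dynamic networks}\label{sec:main}

\subsection{Method}

Fix $1\le K<n$ and $M,T\ge1$ with $MT\ge2$. Let $\mathcal P$ be the set of orthogonal projection matrices of rank $K$ on $\mathbb R^n$. A \emph{site} is a pair $i=(m,t)$ of a layer and a time point. An \emph{input} is a family $U=(U_i)\in\mathcal P^{MT}$. In applications, $U_i$ projects onto the $K$ leading eigenvectors of the normalized adjacency matrix at site $i$.

We take $\alpha>0$ and $\beta>0$, and put $\gamma=\beta M/(M-1)$. The exceptions are that $\alpha=0$ if $T=1$, and $\beta=\gamma=0$ if $M=1$. (A zero weight in any other case splits the problem into independent problems of these two types.) Define the symmetric matrix $W=(w_{ij})$ by
\[
w_{(m,t),(m',t')}=
\begin{cases}
\alpha,& m=m',\ |t-t'|=1,\\
\beta/(M-1),& m\ne m',\ t=t',\\
0,&\text{otherwise.}
\end{cases}
\]
The corresponding graph on the sites is connected. The problem posed by \citet{huang} is
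\begin{equation}\label{eq:F}
\min_{\oU\in\mathcal P^{MT}}\ F(\oU):=\sum_i\|U_i-\oU_i\|_F^2+\frac12\sum_{i,j}w_{ij}\|\oU_i-\oU_j\|_F^2 ,
\end{equation}
and their iteration, started at $\oU^0\in\mathcal P^{MT}$, is
\begin{equation}\label{eq:it}
\oU_i^{\,l+1}=\Pi_K\Big(U_i+\sum_jw_{ij}\oU_j^{\,l}\Big).
\end{equation}
Here $\Pi_K(H)$ projects onto $K$ leading eigenvectors of $H$, with ties resolved by any fixed rule depending on $H$. The case $M=1$ is PisCES.

Let $\mathcal N_t=\{t-1,t+1\}\cap\{1,\dots,T\}$ and $q_t=|\mathcal N_t|$. The degree of the site $i=(m,t)$ is $d_i=\sum_jw_{ij}=q_t\alpha+\beta$, and we write $d=\max_id_i$. The Laplacian of the site graph is
\[
L=\diag(d_i)-W=\alpha\,I_M\otimes L_T+\gamma\,(I_M-M^{-1}\mathbf 1\mathbf 1^\top)\otimes I_T,
\]
where $L_T$ is the Laplacian of the path on $T$ vertices. The largest eigenvalue of $L_T$ is $\lambda_T=4\cos^2(\pi/2T)$. Hence the largest eigenvalue of $L$ is
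\begin{equation}\label{eq:Lambda}
\Lambda=\lambda_T\alpha+\gamma=4\alpha\cos^2\frac{\pi}{2T}+\frac{M}{M-1}\,\beta ,
\end{equation}
where the last term is absent if $M=1$. Since $q_t<\lambda_T$ for $T\ge2$ and $\beta<\gamma$ for $M\ge2$, we have $d<\Lambda$. We also have $\Lambda\le2d$. For a family of matrices $X=(X_i)$ we write $\|X\|^2=\sum_i\|X_i\|_F^2$.

\subsection{Convergence analysis}

Our main result identifies the weights for which the iteration is globally convergent.

\begin{theorem}[Exact threshold for global convergence]\label{thm:1}
\textnormal{(a)} Suppose that $\Lambda\le1$. For every input, \eqref{eq:F} has a unique global minimizer $\oU^*$, and \eqref{eq:it} converges to $\oU^*$ from every initialization. No ties occur, and $F$ strictly decreases at each step that starts from a point other than $\oU^*$. Moreover,
\begin{equation}\label{eq:growth}
F(\oU)-F(\oU^*)\ge(1-\Lambda)\|\oU-\oU^*\|^2\qquad\text{for all }\oU\in\mathcal P^{MT}.
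\end{equation}

\textnormal{(b)} Suppose that $\Lambda>1$. For every $1\le K<n$, there is an input for which \eqref{eq:it} has a fixed point that is not a global minimizer of \eqref{eq:F}.
\end{theorem}

\emph{Proof sketch of Theorem~\ref{thm:1}}: We replace each projection $P$ by the reflection $2P-I$, which turns the update into a matrix sign function. The condition $L\preceq I$ makes every step a descent step, so it remains to show that there is only one fixed point. At a fixed point, the increase of $F$ equals a quadratic form in the displacement, whose coefficients involve the Lagrange multipliers. We express each multiplier as a concave function of the neighboring reflections, with no reference to the input. Concavity separates the temporal and layer contributions, and a trace inequality (Lemma~\ref{lem:avg}) controls the latter. For part (b), the basic example alternates between two subspaces according to the signs of a top eigenvector of $L$. Appendix~\ref{app:1} gives the full argument.

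\begin{remark}
The contraction estimate of \citet{huang} cannot be extended to the whole region. Take $T=K=1$, $n=2$ and all $U_i=\diag(1,0)$. Rotating all $\oU_i=\diag(0,1)$ through a small angle $s$ rotates their updates through an angle of size $\beta s/(1-\beta)+o(s)$. Thus the map expands distances when $\beta>1/2$, whereas Theorem~\ref{thm:1} gives convergence up to $\beta=1-1/M$. Likewise, bounding the multipliers in our proof by the worst-case eigengap $1-d_i$ would only reach $\lambda_T\alpha+2\beta\le1$. Lemma~\ref{lem:avg} is what replaces the coefficient $2$ by $M/(M-1)$.
\end{remark}

Strictly inside the region, the convergence can be quantified.

\begin{theorem}[Linear convergence and stability]\label{thm:2}
Suppose that $\Lambda<1$, and let
\[
\rho=\frac{d^2}{d^2+(1-\Lambda)^2(1-d^2)}<1 .
\]
\textnormal{(a)} For every input, every initialization and every $l\ge0$,
\[
(1-\Lambda)\|\oU^{\,l}-\oU^*\|^2\le F(\oU^{\,l})-F(\oU^*)\le\rho^{\,l}\{F(\oU^0)-F(\oU^*)\}.
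\]
\textnormal{(b)} The minimizers for any two inputs $U$ and $U'$ satisfy
\[
\|\oU^*(U)-\oU^*(U')\|\le\|U-U'\|/(1-\Lambda).
\]
\end{theorem}

\begin{remark}
With $s=2\alpha+\beta$, the distance bound of \citet{huang} decays by the factor $2\sqrt2\,s/(1-s)$ per step. Ours decays by the factor $\sqrt\rho\le d/(1-\Lambda)$. Throughout their range $s<1/(1+2\sqrt2)$, this is at most $s/(1-2s)$, which is smaller than their factor.
\end{remark}

A suboptimal fixed point might be harmless if it were unstable or required a special input. The last result excludes this explanation. Because $d<\Lambda$, it applies to all weights beyond the threshold that are sufficiently close to it.

\begin{theorem}[Stable failure beyond the threshold]\label{thm:3}
Suppose that $d<1<\Lambda$. There are nonempty relatively open sets $\mathcal U,\mathcal V\subset\mathcal P^{MT}$ such that, for every input in $\mathcal U$ and every initialization in $\mathcal V$, the iteration \eqref{eq:it} converges to a point that is not a global minimizer of \eqref{eq:F}.
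\end{theorem}

\begin{remark}
When $d<1<\Lambda$, the fixed point constructed for Theorem~\ref{thm:1}(b) is the natural starting point $\oU^0=U$. That input uses only two subspaces, which share $K-1$ dimensions and are orthogonal in the remaining one. Actual networks produce such a pair. Suppose that $K\ge2$ and that the nodes form four groups $A,B,C,D$ of equal size, together with $K-2$ further cliques of size at least two. Let one network have the cliques $A\cup B$ and $C\cup D$, and the other the cliques $A\cup C$ and $B\cup D$, with no edges between cliques. The leading eigenspaces are spanned by the clique indicators and have the required form.
\end{remark}

\section{Application to tuning parameter selection}\label{sec:app}

\citet{huang} choose $(\alpha,\beta)$ by cross-validation. Table~\ref{tab} lists the three pairs selected in their sensitivity study, where $M=T=5$. Two of them violate the earlier sufficient condition. All three have $\Lambda<1$, so Theorems~\ref{thm:1} and~\ref{thm:2} guarantee linear convergence to the global minimizer.

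\begin{table}[h]
\centering
\caption{The pairs selected in \citet[Appendix C]{huang}.}\label{tab}
\medskip
\begin{tabular}{cccccc}
\hline
$\alpha$&$\beta$&$2\alpha+\beta$&Earlier condition&$\Lambda$&Condition $\Lambda\le1$\\
\hline
0.08&0.08&0.24&holds&0.389&holds\\
0.14&0.05&0.33&fails&0.569&holds\\
0.19&0.08&0.46&fails&0.787&holds\\
\hline
\end{tabular}
\end{table}

Their trade data have $M=15$ and $T=5$. After rounding, the exact region is $3.618\alpha+1.071\beta\le1$, while the earlier one is $7.657\alpha+3.828\beta<1$. The area available for cross-validation with a global guarantee grows by a factor of about $7.6$.

\section{Conclusion}\label{sec:conc}

We have shown that one number, the largest Laplacian eigenvalue of the penalty graph, decides whether MuDySC and PisCES solve their optimization problems on all inputs. This is a worst-case statement about optimization, and particular inputs may tolerate larger weights. The proof uses the fact that the penalty graph is the product of a path and a complete graph. We do not know whether $\lambda_{\max}(L)\le1$ suffices for every weighted graph.

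\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}
\section*{Appendix}

Appendices~\ref{app:1}, \ref{app:2} and \ref{app:3} prove Theorems~\ref{thm:1}, \ref{thm:2} and \ref{thm:3}. The standard matrix facts that we use are collected in Lemma~\ref{lem:aux}.

\section{Proof of Theorem~\ref{thm:1}}\label{app:1}

For symmetric matrices, write $\ip ab=\Tr(ab)$, $a\circ b=(ab+ba)/2$ and $|a|=(a^2)^{1/2}$. If $a$ is invertible, let $\sgn a=a|a|^{-1}$. The spectral norm is $\|\cdot\|_2$. Inner products of families are summed over the sites, and $(Wx)_i=\sum_jw_{ij}x_j$. A \emph{reflection} is a symmetric matrix whose square is $I$.

Put $u_i=2U_i-I$ and $x_i=2\oU_i-I$, and let $\mathcal X=\{2P-I:P\in\mathcal P\}^{MT}$. Up to an additive constant, $4F$ equals
\[
f(x)=f_u(x):=-2\ip ux-\ip x{Wx}.
\]
Let $h_i(x)=u_i+(Wx)_i$. The argument of $\Pi_K$ in \eqref{eq:it} is $\{h_i(x)+(1+d_i)I\}/2$. Suppose that $d<1$, as is the case when $\Lambda\le1$. By Weyl's inequality, $h_i(x)$ has $K$ eigenvalues that are at least $1-d_i$ and $n-K$ that are at most $-(1-d_i)$. Hence no ties occur, and \eqref{eq:it} becomes the continuous map $G:\mathcal X\to\mathcal X$ with
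\begin{equation}\label{eq:G}
G_i(x)=\sgn h_i(x),\qquad |h_i(x)|\succeq(1-d_i)I .
\end{equation}

We shall use two identities, which hold for all weights. For $x,y\in\mathcal X$ and $\delta=y-x$, we have $f(y)-f(x)=-2\ip{h(x)}\delta-\ip\delta{W\delta}$. If a symmetric matrix $R$ commutes with $x_i$, then $2\ip{Rx_i}{x_i-y_i}=\Tr(R\delta_i^2)$, and the same holds with $x$ and $y$ exchanged. Therefore
\begin{align}
f(y)-f(x)&=\sum_i\Tr\big(|h_i(x)|\,\delta_i^2\big)-\ip\delta{W\delta}&&\text{if }x_i=\sgn h_i(x)\text{ for all }i,\label{eq:id1}\\
f(x)-f(y)&=\sum_i\Tr\big(|h_i(x)|\,\delta_i^2\big)+\ip\delta{W\delta}&&\text{if }y_i=\sgn h_i(x)\text{ for all }i.\label{eq:id2}
\end{align}
Identity \eqref{eq:id1} is the usual starting point for dual certificates in synchronization \citep{zhong,ling}. We shall need positivity of its quadratic form only on matrices that commute with the $x_i$.

Given a reflection $x$ and a symmetric matrix $b$, let $b^\parallel=(b+xbx)/2$ and $b^\perp=(b-xbx)/2$. The first part commutes with $x$, the second anticommutes with $x$, and $x\circ b=xb^\parallel$. For $\|b\|_2\le1$, define
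\[
C_x(b)=\{I-(b^\perp)^2\}^{1/2},\qquad S_x(b)=C_x(b)+x\circ b .
\]
Both matrices commute with $x$. Since $(b^2)^\parallel=(b^\parallel)^2+(b^\perp)^2$, we have
\begin{equation}\label{eq:squares}
S_x(b)\circ\{C_x(b)-x\circ b\}=C_x(b)^2-(x\circ b)^2=(I-b^2)^\parallel .
\end{equation}

The theorem follows from five lemmas.

\begin{lemma}[Strict descent]\label{lem:desc}
Let $\Lambda\le1$ and $x\in\mathcal X$. Then $f(x)-f(G(x))\ge(1-\Lambda)\|G(x)-x\|^2$. Moreover, $f(G(x))<f(x)$ unless $G(x)=x$.
\end{lemma}

\begin{lemma}[The multiplier]\label{lem:S}
Let $x$ be a reflection and let $b$ be symmetric with $\|b\|_2\le1$.
\begin{itemize}
\item[\textnormal{(a)}] $S_x(b)\succeq0$, and $S_x(b)\succ0$ if $\|b\|_2<1$.
\item[\textnormal{(b)}] If $\|b\|_2<1$, exactly one reflection $u$ satisfies $\sgn(u+b)=x$, namely $u=xC_x(b)-b^\perp$. It has the same signature as $x$, and $|u+b|=S_x(b)$.
\item[\textnormal{(c)}] If $b=\sum_k\theta_kb_k$ is a convex combination of symmetric matrices with $\|b_k\|_2\le1$, then $D:=S_x(b)-\sum_k\theta_kS_x(b_k)\succeq0$. If some $b_k=0$ has $\theta_k>0$, then $Dv=0$ implies $b^\perp v=0$.
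\end{itemize}
\end{lemma}

\begin{lemma}[Averages of reflections]\label{lem:avg}
Let $x_1,\dots,x_M$ be reflections with average $z$. Let $V_1,\dots,V_M$ be positive semidefinite matrices with average $\oV$, such that $V_m$ commutes with $x_m$. Then
\[
\frac1M\sum_{m=1}^M\Tr\{S_{x_m}(z)V_m^2\}\ge\|\oV\|_F^2 .
\]
If equality holds and every $S_{x_m}(z)$ is positive definite, then $(z-x_mzx_m)V_m=0$ for all $m$.
\end{lemma}

\begin{lemma}[Fixed points are optimal]\label{lem:fix}
Let $\Lambda\le1$ and $G(x)=x$. Then $f(y)-f(x)\ge(1-\Lambda)\|y-x\|^2$ for all $y\in\mathcal X$, and $G$ has no other fixed point.
\end{lemma}

\begin{lemma}[Suboptimal fixed points]\label{lem:bad}
If $\Lambda>1$, then for some input the iteration has a fixed point that does not minimize $f$.
\end{lemma}

\emph{Proof of Theorem~\ref{thm:1}}: Let $\Lambda\le1$. By compactness, $f$ has a global minimizer $x^*$. Every global minimizer is a fixed point by Lemma~\ref{lem:desc}. Lemma~\ref{lem:fix} then shows that $x^*$ is the only fixed point and the only minimizer, and it gives \eqref{eq:growth}. Along an orbit $x^{l+1}=G(x^l)$, the values $f(x^l)$ decrease to a limit. By continuity, each accumulation point $x$ satisfies $f(G(x))=f(x)$, so $x=x^*$ by Lemma~\ref{lem:desc}. Hence $x^l\to x^*$, which proves (a). Part (b) is Lemma~\ref{lem:bad}. \hfill$\square$

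\subsection{Proof of Lemma~\ref{lem:desc}}

Let $y=G(x)$, $\delta=y-x$ and $h_i=h_i(x)$. By \eqref{eq:id2},
\begin{equation}\label{eq:desc}
f(x)-f(y)=\sum_i\Tr\big[\{|h_i|-(1-d_i)I\}\delta_i^2\big]+\ip\delta{(I-L)\delta}.
\end{equation}
Each trace is nonnegative by \eqref{eq:G}, and the last term is at least $(1-\Lambda)\|\delta\|^2$. This proves the first claim.

Suppose that $f(x)=f(y)$. Then every term on the right of \eqref{eq:desc} vanishes. A unit vector $v$ in the range of $\delta_i$ therefore satisfies $|h_i|v=(1-d_i)v$, and so $h_iv=(1-d_i)y_iv$. Equivalently,
\[
u_iv=(1-d_i)\,y_iv+\sum_jw_{ij}(-x_jv).
\]
This writes a unit vector as a convex combination of unit vectors. It follows that $y_iv=-x_jv$ whenever $w_{ij}>0$.

Fix such a pair $i,j$. Let $a=x_i+x_j$, and let $P_i$ and $P_j$ project onto the ranges of $\delta_i$ and $\delta_j$. We have shown that $\delta_i=\delta_iP_i=-aP_i$, and likewise $\delta_j=-aP_j$. Hence $\ip{\delta_i}{\delta_j}=\Tr(aP_ia\,P_j)\ge0$. Consequently
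\[
0=\ip\delta{(I-L)\delta}=\sum_i(1-d_i)\|\delta_i\|_F^2+\ip\delta{W\delta}\ge(1-d)\|\delta\|^2,
\]
and $\delta=0$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:S}}

Write $C=C_x(b)$.

(a) Let $\epsilon=1-\|b\|_2^2$. By \eqref{eq:squares}, $C^2\succeq(x\circ b)^2+\epsilon I$. Operator monotonicity of the square root gives $S_x(b)\succeq\{(x\circ b)^2+\epsilon I\}^{1/2}+x\circ b$. The right side is positive semidefinite, and it is positive definite if $\epsilon>0$.

(b) The matrix $C$ commutes with $x$ and with $b^\perp$, so $xC$ anticommutes with $b^\perp$. Thus $u=xC-b^\perp$ is symmetric, and $u^2=C^2+(b^\perp)^2=I$. Also $u+b=xS_x(b)$. By (a), $\sgn(u+b)=x$ and $|u+b|=S_x(b)$. By Weyl's inequality, $u$ has the same signature as $u+b$.

Conversely, let $u$ be a reflection such that $h=u+b$ has sign $x$. Then $h=Rx$, where $R=|h|\succ0$ commutes with $x$. Hence $u^\perp=-b^\perp$. The matrix $c=x\circ u$ then satisfies $c^2=(u^\parallel)^2=I-(b^\perp)^2$. Taking the part of $I-b^2=hu+uh-h^2$ that commutes with $x$ gives
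\[
Rc+cR=R^2+(I-b^2)^\parallel\succ0 .
\]
If $cv=\lambda v$ with $v\ne0$, this yields $2\lambda v^\top Rv>0$. So $c\succ0$, whence $c=C$ and $u=xC-b^\perp$.

(c) Put $A=\sum_k\theta_k\{I-(b_k^\perp)^2\}$ and $E=\sum_k\theta_k(b_k^\perp-b^\perp)^2$. Then $C^2=A+E$, and
\[
D=\big\{(A+E)^{1/2}-A^{1/2}\big\}+\Big\{A^{1/2}-\sum_k\theta_kC_x(b_k)\Big\}.
\]
Both terms are positive semidefinite, because the square root is operator monotone and operator concave. If $Dv=0$, then $(A+E)^{1/2}v=A^{1/2}v$. Comparing squared lengths gives $v^\top Ev=0$. Hence $b^\perp v=b_k^\perp v$ whenever $\theta_k>0$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:avg}}

Fix $\theta\in(0,1)$, and write
\[
S_m=S_{x_m}(\theta z)\succ0,\qquad C_m=C_{x_m}(\theta z)\preceq I,\qquad N=I-\theta^2z^2\succ0 .
\]
On the Euclidean space of symmetric matrices, define
\[
\mathcal L_mY=S_m\circ Y,\qquad \mathcal E_mY=\tfrac12(Y+x_mYx_m),\qquad \Psi=\frac1M\sum_m\mathcal L_m^{-1}\mathcal E_m .
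\]
The operator $\mathcal L_m$ is self-adjoint and positive definite, and $\mathcal E_m$ is an orthogonal projection. They commute, since $S_m$ commutes with $x_m$. Thus $\Psi$ is self-adjoint. Both $\mathcal E_m$ and, by Lemma~\ref{lem:aux}(c), $\mathcal L_m^{-1}$ preserve the semidefinite order. So does $\Psi$.

By \eqref{eq:squares}, $\mathcal L_m^{-1}\mathcal E_mN=C_m-\theta\,x_m\circ z$. The average of $x_m\circ z$ is $z^2$, so
\begin{equation}\label{eq:PsiN}
\Psi N=\frac1M\sum_mC_m-\theta z^2\preceq I-\theta z^2\preceq N .
\end{equation}
We now use a standard argument from the Perron--Frobenius theory of positive maps \citep[see][]{evans}. Suppose that $\Psi Y=\lambda Y$ with $Y\ne0$, and choose $c>0$ such that $-cN\preceq Y\preceq cN$. By \eqref{eq:PsiN}, $-cN\preceq\lambda^kY\preceq cN$ for all $k\ge1$. Hence $|\lambda|\le1$, and $\mathrm{id}-\Psi$ is a positive semidefinite operator.

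Since $\mathcal E_mV_m=V_m$, completing the square gives
\[
2\ip\oV{V_m}=2\ip{\mathcal E_m\oV}{V_m}\le\ip{V_m}{\mathcal L_mV_m}+\ip{\oV}{\mathcal L_m^{-1}\mathcal E_m\oV}.
\]
Averaging over $m$, we obtain
\begin{equation}\label{eq:avg}
\frac1M\sum_m\Tr(S_mV_m^2)\ge\|\oV\|_F^2+\ip\oV{(\mathrm{id}-\Psi)\oV}\ge\|\oV\|_F^2 .
\end{equation}
Letting $\theta\uparrow1$ proves the inequality.

If every $S_{x_m}(z)$ is positive definite, then $\Psi$ is also defined at $\theta=1$. By continuity, $\mathrm{id}-\Psi$ remains positive semidefinite, and \eqref{eq:PsiN} and \eqref{eq:avg} remain valid. Equality in the lemma then forces $\Psi\oV=\oV$. Therefore
\[
0=\ip\oV{N-\Psi N}=\frac1{M^2}\sum_{m,m'}\ip{V_{m'}}{I-C_m}.
\]
Each summand is an inner product of positive semidefinite matrices, so each is zero. In particular $C_mV_m=V_m$, and thus $(I-C_m^2)V_m=0$. As $I-C_m^2=(z-x_mzx_m)^2/4$, the last claim follows. \hfill$\square$

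\subsection{Proof of Lemma~\ref{lem:fix}}

Let $\delta=y-x$, $R_i=|h_i(x)|$ and $V_i=|\delta_i|$. The matrix $\delta_i^2=2I-x_iy_i-y_ix_i$ commutes with $x_i$, and hence so does $V_i$. Splitting $\delta_i=\delta_i^+-\delta_i^-$ into positive and negative parts, we find
\[
\ip{V_i}{V_j}-\ip{\delta_i}{\delta_j}=2\ip{\delta_i^+}{\delta_j^-}+2\ip{\delta_i^-}{\delta_j^+}\ge0 .
\]
(Passing to matrix absolute values in this way is familiar from \citealp{lieb}.) Let $z_t$ and $\oV_t$ be the averages of $x_{m,t}$ and $V_{m,t}$ over $m$. Each edge between layers has weight $\gamma/M$, so \eqref{eq:id1} gives
\begin{align}
f(y)-f(x)&\ge\sum_i\Tr(R_iV_i^2)-\ip V{WV}\nonumber\\
&=\sum_i\Tr\Big\{\Big(R_i+\frac\gamma MI\Big)V_i^2\Big\}-2\alpha\sum_m\sum_{t<T}\ip{V_{m,t}}{V_{m,t+1}}-\gamma M\sum_t\|\oV_t\|_F^2.\label{eq:split}
\end{align}

For $i=(m,t)$, set
\[
b_i=(Wx)_i+\frac\gamma Mx_i=\gamma z_t+\alpha\sum_{s\in\mathcal N_t}x_{m,s}+(1-\gamma-q_t\alpha)\cdot0 .
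\]
This is a convex combination, because $\gamma+q_t\alpha\le\Lambda\le1$. By Lemma~\ref{lem:S}(b), $R_i=S_{x_i}((Wx)_i)$. Relative to $x_i$ we have $b_i^\perp=(Wx)_i^\perp$, so $S_{x_i}(b_i)=R_i+(\gamma/M)I$. Let $D_i\succeq0$ be the matrix in Lemma~\ref{lem:S}(c) for this combination. Since $S_{x_i}(0)=I$ and $S_{x_i}(x_{m,s})\succeq0$,
\[
R_i+\frac\gamma MI\succeq\gamma S_{x_i}(z_t)+(1-\gamma-q_t\alpha)I+D_i .
\]
Substituting this into \eqref{eq:split} yields
\begin{align}
f(y)-f(x)\ge{}&(1-\gamma)\|V\|^2-\alpha\sum_m\sum_{t<T}\|V_{m,t}+V_{m,t+1}\|_F^2\nonumber\\
&+\gamma\sum_t\Big[\sum_m\Tr\{S_{x_{m,t}}(z_t)V_{m,t}^2\}-M\|\oV_t\|_F^2\Big]+\sum_i\Tr(D_iV_i^2).\label{eq:master}
\end{align}
The double sum in the first line is the quadratic form of $I_M\otimes L_T$ at the family $((-1)^tV_{m,t})$, so it is at most $\lambda_T\|V\|^2$. The first line is thus at least $(1-\Lambda)\|V\|^2=(1-\Lambda)\|\delta\|^2$. Each bracket in the second line is nonnegative by Lemma~\ref{lem:avg}, and so is each term of the last sum. This proves the inequality.

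Now suppose that $y$ is also a fixed point. Exchanging $x$ and $y$ shows that $f(x)=f(y)$. If $\Lambda<1$, then $x=y$. If $\Lambda=1$, every term in the second line of \eqref{eq:master} vanishes. We claim that $b_i^\perp V_i=0$ for all $i$.
\begin{itemize}
\item If $T\ge2$, the zero matrix has weight $1-\gamma-q_t\alpha=(\lambda_T-q_t)\alpha>0$ in $b_i$. Since $D_iV_i=0$, the claim follows from Lemma~\ref{lem:S}(c).
\item If $T=1$, then $\gamma=1$, $b_i=z_1$ and $S_{x_i}(z_1)=R_i+I/M\succ0$. The claim is the equality case of Lemma~\ref{lem:avg}.
\end{itemize}
By Lemma~\ref{lem:S}(b), $u_i=x_i\{I-(b_i^\perp)^2\}^{1/2}-b_i^\perp$. Hence $u_iV_i=x_iV_i$. Exchanging $x$ and $y$ leaves $V_i$ unchanged, so $u_iV_i=y_iV_i$ as well. Thus $\delta_i|\delta_i|=0$, and $x=y$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:bad}}\label{app:bad}

Write $\iota=\sqrt{-1}$. For a complex number $\zeta$, let
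\[
Z(\zeta)=\begin{pmatrix}\re\zeta&\im\zeta\\ \im\zeta&-\re\zeta\end{pmatrix},\qquad J(\zeta)=\diag\big(I_{K-1},\,Z(\zeta),\,-I_{n-K-1}\big).
\]
If $|\zeta|=1$, then $\{I+J(\zeta)\}/2\in\mathcal P$. We take $u_i=J(\mu_i)$ and $x_i=J(\zeta_i)$ with $|\mu_i|=|\zeta_i|=1$. On this family,
\begin{equation}\label{eq:circle}
f=\text{const}-4\sum_i\re(\bar\mu_i\zeta_i)-2\sum_{i,j}w_{ij}\re(\bar\zeta_i\zeta_j).
\end{equation}
The diagonal blocks of $h_i(x)$ are $(1+d_i)I$, $Z(\mu_i+(W\zeta)_i)$ and $-(1+d_i)I$. So $x$ is a fixed point, with no ties, whenever
\begin{equation}\label{eq:r}
\mu_i+(W\zeta)_i=r_i\zeta_i\quad\text{with }r_i>0\text{ for all }i .
\end{equation}
At such a point, replace each $\zeta_i$ by $\zeta_ie^{\iota sv_i}$, where $v$ is a real vector. By \eqref{eq:id1}, $f$ changes by $2s^2H(v)+O(|s|^3)$, where
\[
H(v)=\sum_ir_iv_i^2-\sum_{i,j}w_{ij}\re(\bar\zeta_i\zeta_j)v_iv_j .
\]
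The fixed point is therefore suboptimal if $H$ takes a negative value. We distinguish three cases.

\emph{Case 1: $d<1$.} Let $a_1=1$ and $a_m=-1/(M-1)$ for $m\ge2$. The vector
\[
\phi_{m,t}=a_m(-1)^t\sin\frac{(2t-1)\pi}{2T}
\]
has no zero entry and satisfies $L\phi=\Lambda\phi$. Let $\sigma_i$ be the sign of $\phi_i$, and take $\mu_i=\zeta_i=\sigma_i$. Then \eqref{eq:r} holds with $r_i=1+\sum_jw_{ij}\sigma_i\sigma_j\ge1-d$. Adjacent sites of equal sign have the form $(m,t),(m',t)$ with $m,m'\ge2$, and $\phi$ takes the same value at both. Therefore
\[
H(\phi)=\sum_i\phi_i^2+\frac12\sum_{i,j}w_{ij}\sigma_i\sigma_j(\phi_i-\phi_j)^2=\phi^\top(I-L)\phi<0 .
\]

\emph{Case 2: $\min_id_i<1\le d$.} Here $T\ge3$ and $\alpha+\beta<1\le2\alpha+\beta$. Choose $0<\epsilon<\min\{1-\alpha-\beta,\alpha^2/8\}$. Then $\alpha<1-\beta-\epsilon<2\alpha$. So there is an angle $\omega$ with $2\alpha\cos\omega=-(1-\beta-\epsilon)$, and $|\cos\omega|>1/2$. Put $\zeta_{1,t}=e^{\iota t\omega}$, and $\zeta_{m,t}=-e^{\iota t\omega}$ for $m\ge2$.

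For $1<t<T$ we have $|(W\zeta)_{m,t}|\le2\alpha|\cos\omega|+\beta=1-\epsilon$. For $t\in\{1,T\}$ we have $|(W\zeta)_{m,t}|\le\alpha+\beta<1$. Hence, for every $i$, there is $r_i\in(0,2)$ such that $\mu_i:=r_i\zeta_i-(W\zeta)_i$ has modulus one. This input satisfies \eqref{eq:r}. Since $(W\zeta)_{1,2}=-(1-\epsilon)\zeta_{1,2}$, we have $r_{1,2}=\epsilon$. The principal minor of $H$ on the sites $(1,1)$ and $(1,2)$ is
\[
r_{1,1}\,\epsilon-\alpha^2\cos^2\omega<2\epsilon-\alpha^2/4<0 ,
\]
so $H$ takes a negative value.

\emph{Case 3: $\min_id_i\ge1$.} Let $\Sigma_0=\diag(2I_{K-1},I_2,0)$. Whatever the rule for ties, $2\Pi_K(\Sigma_0)-I=J(\zeta_0)$ for some $|\zeta_0|=1$. Take $\zeta_i=\zeta_0$ and $\mu_i=-\zeta_0$ for all $i$. At a site with $d_i>1$, the equation in \eqref{eq:r} holds with $r_i=d_i-1$. At a site with $d_i=1$, the argument of $\Pi_K$ is $\Sigma_0$. So this point is fixed. It has $F>0$, whereas $F(U)=0$. \hfill$\square$

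\subsection{Auxiliary lemma}

\begin{lemma}[Standard facts; see \citealp{bhatia,horn}]\label{lem:aux}
Let $A$ and $A'$ be real symmetric matrices of the same size.
\begin{itemize}
\item[\textnormal{(a)}] (Weyl) The $k$th largest eigenvalues of $A$ and $A'$ differ by at most $\|A-A'\|_2$.
\item[\textnormal{(b)}] The square root is operator monotone and operator concave on positive semidefinite matrices.
\item[\textnormal{(c)}] If $S\succ0$, the unique solution of $S\circ Y=A$ is $Y=2\int_0^\infty e^{-sS}Ae^{-sS}\,ds$.
\item[\textnormal{(d)}] If $g$ is $c$-Lipschitz on an interval containing both spectra, then $\|g(A)-g(A')\|_F\le c\|A-A'\|_F$.
\item[\textnormal{(e)}] (Daleckii--Krein) The map $\sgn$ is smooth near an invertible $A$. In an orthonormal eigenbasis of $A$ with eigenvalues $\lambda_k$, its derivative multiplies the $(k,k')$ entry by $2/(|\lambda_k|+|\lambda_{k'}|)$ if $\lambda_k\lambda_{k'}<0$, and by $0$ otherwise.
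\item[\textnormal{(f)}] (Perron--Frobenius) Let $B$ be an irreducible nonnegative matrix that fixes a positive vector. If $|B'_{ij}|\le B_{ij}$ for all $i,j$, with at least one strict inequality, then $B'$ has spectral radius less than one.
\end{itemize}
\end{lemma}

\section{Proof of Theorem~\ref{thm:2}}\label{app:2}

Write $\kappa=1-\Lambda$. For part (a) we combine descent with an error bound, following the general scheme of \citet{luo}. The error bound comes from viewing each iterate as the exact minimizer for a nearby input.

Let $y=G(x)$ and $\delta=y-x$. Put $b_i=(Wx)_i$ and $b_i'=(Wy)_i$, and take $\perp$ relative to $y_i$. By Lemma~\ref{lem:S}(b), $u_i=y_iC_{y_i}(b_i)-b_i^\perp$. Define
\[
u_i'=y_iC_{y_i}(b_i')-(b_i')^\perp .
\]
By the same lemma, $u'\in\mathcal X$, and $y$ is a fixed point for the input $u'$.

Matrices that commute with $y_i$ are orthogonal to those that anticommute with it. Also, the function $\sqrt{1-s^2}$ is Lipschitz on $[-d,d]$ with constant $d/\sqrt{1-d^2}$. Lemma~\ref{lem:aux}(d) therefore gives
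\[
\|u_i-u_i'\|_F^2=\|C_{y_i}(b_i)-C_{y_i}(b_i')\|_F^2+\|(b_i-b_i')^\perp\|_F^2\le\frac{\|(W\delta)_i\|_F^2}{1-d^2}.
\]
As $\|W\|_2\le d$, it follows that $\|u-u'\|^2\le d^2\|\delta\|^2/(1-d^2)$.

Let $x^*$ minimize $f_u$. Applying Lemma~\ref{lem:fix} to the input $u'$, we get
\begin{align*}
f_u(y)-f_u(x^*)&=f_{u'}(y)-f_{u'}(x^*)+2\ip{u'-u}{y-x^*}\\
&\le-\kappa\|y-x^*\|^2+2\|u-u'\|\,\|y-x^*\|\le\|u-u'\|^2/\kappa .
\end{align*}
Lemma~\ref{lem:desc} bounds $\|\delta\|^2$ by $\{f_u(x)-f_u(y)\}/\kappa$. Hence
\[
f_u(y)-f_u(x^*)\le\frac{d^2}{\kappa^2(1-d^2)}\{f_u(x)-f_u(y)\}.
\]
Rearranging gives $f_u(y)-f_u(x^*)\le\rho\{f_u(x)-f_u(x^*)\}$. Induction and \eqref{eq:growth} prove (a).

For part (b), let $x$ and $x'$ be the minimizers for arbitrary inputs $u$ and $u'$. Adding the two inequalities from Lemma~\ref{lem:fix} gives
\[
2\kappa\|x-x'\|^2\le f_u(x')-f_u(x)+f_{u'}(x)-f_{u'}(x')=2\ip{u-u'}{x-x'} .
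\]
The Cauchy--Schwarz inequality completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:3}}\label{app:3}

We keep the notation of Appendix~\ref{app:bad} and start from the input $u_i^0=J(\sigma_i)$ of Case~1. We find two attracting fixed points, and then perturb the input so that their objective values differ.

\emph{Step 1: Two fixed points.} Let $\zeta$ minimize \eqref{eq:circle} with $\mu=\sigma$. Replacing every $\eta_i:=\im\zeta_i$ by $|\eta_i|$ does not increase \eqref{eq:circle}, so we may assume that $\eta\ge0$. Since $d<1$, the real part of $\sigma_i+(W\zeta)_i$ has sign $\sigma_i$. Minimality in each coordinate gives \eqref{eq:r}, and so $\re\zeta_i$ has sign $\sigma_i$.

If $\eta=0$, then $\zeta=\sigma$, which does not minimize \eqref{eq:circle} by Case~1. Thus $\eta\ne0$. The imaginary part of \eqref{eq:r} reads $B\eta=\eta$, where $B_{ij}=w_{ij}/r_i$. Since the site graph is connected, every $\eta_i$ is positive. Hence $x^+=(J(\zeta_i))$ and $x^-=(J(\bar\zeta_i))$ are distinct fixed points with the same value of $f$.

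\emph{Step 2: Both are attracting.} Near $(u^0,x^\pm)$, formula \eqref{eq:G} defines $G$ as a smooth function of arbitrary families $(u,x)$ of symmetric matrices. By Lemma~\ref{lem:aux}(e), its derivative in $x$ at $(u^0,x^+)$ preserves two complementary subspaces. One consists of the families that vanish on the middle $2\times2$ block, and the other of the families supported on that block.

On the first subspace, each entry involves an eigenvalue of $h_i$ of modulus $1+d_i$. The multipliers in Lemma~\ref{lem:aux}(e) are then at most $2/(1+d_i)$. With respect to $\max_i\|\cdot\|_F$, the derivative has norm at most $2d/(1+d)<1$.

On the second subspace, the derivative maps $E$ to the family $r_i^{-1}\ip{\tau_i}{(WE)_i}\tau_i$, where $\tau_i=Z(\iota\zeta_i)/\sqrt2$. Its nonzero eigenvalues are those of the matrix $B'_{ij}=B_{ij}\re(\bar\zeta_i\zeta_j)$. Some pair of adjacent sites has $\sigma_i\ne\sigma_j$. For that pair, $\zeta_i$ and $\zeta_j$ have real parts of opposite signs and positive imaginary parts, so $|\re(\bar\zeta_i\zeta_j)|<1$. By Lemma~\ref{lem:aux}(f), $B'$ has spectral radius less than one.

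The full derivative at $x^+$ therefore has spectral radius less than one, and by symmetry so does the derivative at $x^-$. For each point, choose a norm in which the derivative has operator norm less than one. For all inputs $u$ near $u^0$, the map $G$ is then a contraction of a fixed small closed ball around $x^\pm$ into itself. Its fixed point $x^\pm(u)$ lies in $\mathcal X$, because $G$ takes values there. It depends smoothly on $u$ by the implicit function theorem.

\emph{Step 3: Breaking the symmetry.} Let $u_i^\epsilon=J(\sigma_i\cos\epsilon-\iota\sin\epsilon)$. By \eqref{eq:id1}, $x^+$ and $x^-$ are critical points of $f_{u^0}$ on $\mathcal X$. So only the change of input contributes to the following derivative, and \eqref{eq:circle} gives
\[
\frac{d}{d\epsilon}f_{u^\epsilon}\big(x^\pm(u^\epsilon)\big)\Big|_{\epsilon=0}=\pm4\sum_i\eta_i .
\]
For a small $\epsilon>0$, the inequality $f_u(x^+(u))>f_u(x^-(u))$ thus holds at $u=u^\epsilon$. By continuity it holds on a neighborhood of $u^\epsilon$. Let $\mathcal U$ correspond to this neighborhood, and let $\mathcal V$ correspond to the points of $\mathcal X$ in the interior of the ball around $x^+$. For these inputs and initializations, the iteration converges to $x^+(u)$, which is not a global minimizer. \hfill$\square$

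\end{document}
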